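# Hide and Seek with Stochastic Infection Rates: The Value of the Game on Trees and Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection source may be able to speed up or slow down transmissions without being able to stop them or remove their randomness. We study the game in which edges have random delays and the source adaptively chooses every infection rate in $[1,\kappa]$, where $\kappa>1$. A network administrator observes the first $n$ infected nodes and may use any label-invariant estimator. The source knows $n$.

For regular trees of degree at least three with i.i.d. positive delays of finite mean, and for uniform attachment trees, we show that $n^{\theta+o(1)}$ suspects are necessary and sufficient, and we determine $\theta$. The exponent is attained by a centrality measure that uses neither $\kappa$ nor the delay distribution. In the same trees, the Jordan center is asymptotically minimax in hop distance, while the rumor center can be displaced twice as far. On the lattice $\mathbb Z^k$, $k\ge2$, with i.i.d. positive delays of finite mean, the value of the game with $xn$ suspects converges to $\min\{1,x((\kappa+1)/(\kappa-1))^k\}$. On every infinite Cayley graph with such delays, the source can force polynomially many suspects.

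## I. Introduction

The origin of a rumor or a computer virus can often be inferred long after it has spread. Shah and Zaman [2], [3] showed that the rumor center finds the source of a random infection on a regular tree of degree at least three with probability bounded away from zero. Zhu and Ying [4] obtained distance guarantees for the Jordan center. For uniform attachment trees and for diffusions on regular trees, a suspect set whose size does not grow with the infection contains the source with any prescribed confidence [5], [6], and the optimal size is now known up to constants in the exponent [7]. In all of these results the source is passive.

Luo, Tay and Leng [1] made the source a player in a game. Their source chooses deterministic infection rates on a tree. Once the infection reaches a given size, the administrator probes a ball around a Jordan center. They left open what happens with general estimators, and with rates that are stochastic and only partly controlled. They also considered theoretical results for networks with cycles unlikely.

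The closest other work concerns adaptive diffusion. Fanti et al. [8], [9] hide a source among almost all infected nodes of a regular tree by growing the infection around a moving virtual source. Rácz and Richey [10] determined, within that family of protocols, the tradeoff between anonymity and spreading near the true source. These protocols use deterministic transmissions that can be withheld at will. Waniek et al. [11] let the source modify the network after the spread. Devroye, Lugosi and Maitra [12] showed that bounded suspect sets for uniform attachment survive the addition of sparse random edges.

In this paper we ask how much of source identification survives when the source has *bounded* control of a *random* infection. Our main contributions, under the assumptions of Section II, are the following.

1. On regular trees and uniform attachment trees, we find the exact exponent $\theta$ of the number of suspects needed. It satisfies $0<\theta<1$ for every $\kappa>1$. For uniform attachment,
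$$\theta=\frac{\beta(\kappa-1)}{1+\beta(\kappa-1)},\qquad \beta e^{\beta/e}=1,\quad \beta\approx0.757 .$$
2. On the same trees, we find to first order the largest safety margin that the source can secure against all estimators. The Jordan center concedes no more than this margin, which justifies the choice of center in [1]. The rumor center concedes twice as much.
3. On $\mathbb Z^k$, we find the limiting value of the game. It does not depend on the delay distribution, although the limiting shape of the infection is in general unknown.
4. On every infinite Cayley graph, any $\kappa>1$ rules out suspect sets of subpolynomial size.

With unit delays on a regular tree, $\theta$ reduces to $(\kappa-1)/(\kappa+1)$, in agreement with the tradeoff in [10]. Our infection strategies borrow the virtual source of [8], greedy search in a randomly weighted tree [14], and the spinal change of measure for branching random walks [15]. The main difficulty is that the source cannot stop the infection around itself. It must cover this growth so that the snapshot coincides, node for node, with one produced by a virtual source.

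The paper is organized as follows. Section II formulates the game. Sections III and IV give strategies for the two players in a tree, and Section V combines them. Section VI treats networks with cycles, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Each edge $e$ of an infinite graph has a random *delay* $\xi_e>0$. A source $v^*$ is infected at time $0$. Once a node is infected, it accumulates *progress* on each of its edges at a rate in $[1,\kappa]$, where $\kappa>1$ is fixed. It transmits over $e$ when the progress reaches $\xi_e$. The other endpoint then becomes infected, if it was not already. We consider four networks.

- **(T)** The regular tree of degree $b+1\ge3$.
- **(L)** The lattice $\mathbb Z^k$, $k\ge2$.
- **(C)** A Cayley graph of an infinite group with a finite generating set.
- **(U)** The Poisson tree rooted at $v^*$. The delays of the child edges of each node are the points of an independent unit-rate Poisson process on $(0,\infty)$. All child edges of a node must use a common rate.

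In (T), (L) and (C), the delays are i.i.d. with an arbitrary law $F$ on $(0,\infty)$ of finite mean. Exponential delays give the susceptible-infected model of [2] with controlled rates. Unit delays give deterministic spreading as in [1], with a lower bound on the rates.

In (U), each infected node produces children at a controlled rate in $[1,\kappa]$. Observed at its jump times, this is a growing tree in which each new node draws its parent from an adaptively chosen distribution whose probabilities differ by a factor of at most $\kappa$. Every such rule arises from piecewise constant rates. Thus (U) is uniform attachment against an adversary of Santha–Vazirani type [13].

Let $d(u,v)$ be the hop distance, let $D(u,v)$ be the least total delay of a path from $u$ to $v$, and let $B(u,t)=\{x:D(u,x)\le t\}$. Let $V_{\rm I}$ be the set of the first $n$ infected nodes, with ties broken uniformly at random. Let $\tau$ be the time at which the last of them is infected. Each node $x$ is infected between times $D(v^*,x)/\kappa$ and $D(v^*,x)$, so
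$$\{x:D(v^*,x)<\tau\}\subseteq V_{\rm I}\subseteq B(v^*,\kappa\tau). \tag{1}$$
We write $N=\ln n$, and "w.h.p." means with probability tending to one.

### A. Network Administrator

The administrator observes $V_{\rm I}$, but not $\tau$ or the delays, and selects at most $K$ suspects. It may use any randomized rule that is *label-invariant*. In (T) and (U), this means that the rule depends only on the unlabeled infection tree, as in [5], [6]. In (L) and (C), it means that the rule commutes in law with graph automorphisms. This expresses the absence of prior information about the source.

### B. Infection Source

As in [1], the source knows the threshold $n$. It chooses the rates using private randomness and the transmissions that have occurred so far. It does not know the delays in advance. We let it see transmissions to nodes that are already infected. This gives it no extra power, because it could simulate those transmissions privately.

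### C. Strategic Game

Since the infection size is fixed, the payoff is the probability that $v^*$ is a suspect. The administrator maximizes this probability and the source minimizes it. We say that *the value converges to $p$* if both the max-min and the min-max payoffs converge to $p$ as $n\to\infty$.

We also consider the *radius game*. Here the administrator selects one node $\hat v$ by a label-invariant rule and wins if $d(\hat v,v^*)\le d_a$, where $d_a$ is a given estimation radius.

## III. Estimation Strategies for the Network Administrator in a Tree

In Sections III–V the network is (T) or (U). Root it at $v^*$. Let $T_u$ be the subtree of $u$, and let $|u|=d(v^*,u)$. For $a>0$, put
$$m(a)=b\,\mathbb E e^{-a\xi}\ \text{ in (T)},\qquad m(a)=1/a\ \text{ in (U)}.$$
For $u\ne v^*$, the sum of $e^{-aD(u,x)}$ over the nodes $x$ that are $j$ levels below $u$ has mean $m(a)^j$. Define $\alpha,\gamma\in(0,\infty)$ and $\beta\in(0,\alpha)$ by
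$$m(\alpha)=1,\qquad \gamma=\sup_{a>0}\frac{-\ln m(a)}{a},\qquad m(\beta)=e^{\beta\gamma}.$$
The two constants that govern the game are
$$\theta=\frac{\beta(\kappa-1)}{\alpha+\beta(\kappa-1)},\qquad \rho=\frac{\kappa-1}{2\alpha\gamma}. \tag{2}$$

We use two classical facts about branching processes [16], [17]. For every node $u$, almost surely,
$$\ln|T_u\cap B(u,t)|=\alpha t+o(t), \tag{3}$$
$$\min\{D(u,x):x\in T_u,\ d(u,x)=j\}=\gamma j+o(j). \tag{4}$$

A *branch* at $x$ is a component of the infection tree with $x$ removed. A *Jordan center* minimizes the largest hop distance to an infected node. A *rumor center* is a node with no branch larger than $n/2$. It is the maximum likelihood estimator for a passive source with exponential delays in (T) [2].

The source cannot keep its own branches small. To hide, it must create other nodes with comparably large branches, placed so that they could be mistaken for it. The following score counts such nodes.

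**Definition 1.** Let $w(x)$ be the size of the third largest branch at $x$, with $w(x)=0$ if there are fewer than three branches. A node $x$ is a *peer* of $v$ if $w(x)\ge w(v)/2$. If $w(v)>0$, the *mirror score* of $v$ is
$$\psi(v)=\max_{u\in V_{\rm I}}\ \#\{\text{peers }x\text{ of }v:\ u\text{ lies on the path from }v\text{ to }x,\ d(u,x)\le d(u,v)\}.$$
If $w(v)=0$, we set $\psi(v)=\infty$.

The administrator suspects the $K$ nodes of smallest mirror score. This rule has no parameters other than $K$ and runs in polynomial time.

**Lemma 1.** *In any tree with $n$ nodes, and for any $M>0$ and $Q\ge 1$:*

*(a) at most $n/M$ nodes have $w(x)\ge M$;*

*(b) at most $2Q(1+\log_2n)$ nodes have $\psi(x)\le Q$.*

*Proof.* (a) Let $X\neq\emptyset$ be the set of these nodes, and let $\deg$ denote degree in the subtree spanned by $X$. Each $x\in X$ has at least $3-\deg x$ branches of size at least $M$ that avoid this subtree. All these branches are disjoint. Nodes of the subtree outside $X$ have degree at least two, so $\sum_{x\in X}(3-\deg x)\ge|X|+2$. Hence $|X|M\le n$.

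(b) Let $A$ consist of the nodes with $\psi\le Q$ and $2^i\le w<2^{i+1}$, and suppose $|A|\ge2$. Any two nodes of $A$ are peers. Choose $u$ so that no branch at $u$ contains more than half of $A$, and let $v\in A$ be farthest from $u$. Every node of $A$ outside the branch containing $v$ is counted in $\psi(v)$. Thus $|A|/2\le Q$. Summing over $i$ completes the proof. ∎

**Theorem 1.** *In (T) and (U), the following hold almost surely as $n\to\infty$, uniformly over infection strategies.*

*(a) At most $n^{\theta+o(1)}$ nodes have mirror score at most $\psi(v^*)$.*

*(b) Every Jordan center is within $(\rho+o(1))\ln n$ hops of $v^*$.*

*(c) Every rumor center is within $(2\rho+o(1))\ln n$ hops of $v^*$.*

The proof is in Appendix A. It uses the infection strategy only through (1), so the theorem also holds against a source that knows all delays in advance.

## IV. Infection Strategies for the Infection Source in a Tree

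The source first searches for unusually fast paths, along which it spends only about $\gamma/\kappa$ time per hop. It then invents new delays for these paths and imitates an infection started elsewhere.

**Definition 2.** A *frame* is a finite tree $P$ with degrees at most three and one marked leaf. Its *height* is the largest hop distance from that leaf. A *virtual tree* over $P$ is obtained by giving the edges of $P$ nonnegative, possibly random, delays and completing $P$ independently of them:

- in (T), we complete $P$ to a $(b+1)$-regular tree whose new edges have i.i.d. delays of law $F$;
- in (U), we root an independent Poisson tree at each node of $P$.

Let $\tilde D$ be the resulting delay metric. A *virtual infection* is an infection of the virtual tree that starts at a node $o\in P$ and uses one nonanticipating rate in $[1,\kappa]$ at each node. Its infected set at time $t$ is $\tilde S(t)$.

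**Lemma 2.** *Fix $\delta>0$ and $J$. Consider a frame of height $h$ with at most $J$ leaves, a virtual infection over it, and a time $t_*\ge 0$. There is an infection strategy, together with a coupling that identifies the virtual tree with the network and the marked leaf with $v^*$, such that the following holds w.h.p. as $h\to\infty$. If $|\tilde S(t_*)|<n$ and*
$$\tilde S(t)\supseteq\{z:\tilde D(P,z)\le t+(\gamma/\kappa+\delta)h\}\quad\text{for all }t\ge t_*, \tag{5}$$
*then $V_{\rm I}$ is the set of the first $n$ nodes of the virtual infection.*

The proof is in Appendix B. To force a large suspect set, we apply the lemma to the following virtual infection.

**Strategy 1** (parameters $\ell$ and $\delta$).

1. The frame is a path of $\ell$ edges from the marked leaf to $o$. Its delays are i.i.d. with law $b\,e^{-\beta x}F(dx)/m(\beta)$ in (T), and $\beta e^{-\beta x}dx$ in (U). Let $\mu$ be their mean.
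2. Set
$$y=(\mu+\delta)\ell,\qquad s=\frac{y+(\gamma+\kappa\delta)\ell}{\kappa-1},\qquad t_*=\frac{y+s}{\kappa}.$$
3. Until time $t_*$, use rate $\kappa$, with one exception. If a node $x$ with $d(o,x)=\ell$ is infected at a time $t_x\le y/\kappa$, then $x$ and its descendants use rate $s/(t_*-t_x)$.
4. After time $t_*$, use rate $1$.

These choices give
$$s-t_*=(\gamma/\kappa+\delta)\ell. \tag{6}$$
Hence $s/\kappa\le t_*-t_x\le s$, and the rates in step 3 are admissible. The exceptional nodes serve as decoys. By time $t_*$ the infection has advanced by exactly $s$ below each of them, and w.h.p. the true source is one of them.

**Theorem 2.** *In (T) and (U), for each $\varepsilon>0$, there are three infection strategies, depending on $n$, with the following respective properties.*

*(a) Every label-invariant set of at most $n^{\theta-\varepsilon}$ suspects contains $v^*$ with probability $o(1)$.*

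*(b) Every label-invariant estimate $\hat v$ satisfies $d(\hat v,v^*)\le(\rho-\varepsilon)\ln n$ with probability at most $\varepsilon+o(1)$.*

*(c) W.h.p., every rumor center is at least $(2\rho-\varepsilon)\ln n$ hops from $v^*$.*

*The $o(1)$ terms are uniform over estimators.*

The proof is in Appendix C.

## V. Value of the Game in a Tree

Theorems 1 and 2 match, and together they give the following result.

**Theorem 3.** *Consider (T) or (U), and let $\varepsilon>0$.*

*(a) The value converges to $1$ if $K\ge n^{\theta+\varepsilon}$, and to $0$ if $K\le n^{\theta-\varepsilon}$. In the first case, ranking by mirror score attains the limit.*

*(b) The value of the radius game converges to $1$ if $d_a\ge(\rho+\varepsilon)\ln n$, and to $0$ if $d_a\le(\rho-\varepsilon)\ln n$. In the first case, the Jordan center attains the limit. If the administrator must use a rumor center, the threshold is $2\rho\ln n$ instead.*

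For uniform attachment, $\alpha=1$ and $\gamma=1/e$. This gives the exponent stated in Section I, and $\rho=e(\kappa-1)/2$. For example, an adversary that biases attachment probabilities by a factor of two raises the required number of suspects from a constant to $n^{\theta+o(1)}$ with $\theta\approx0.43$.

## VI. Networks with Cycles

On an arbitrary graph, the source can reproduce the passive infection of another node. Let $V_n(o)$ be the set of the $n$ nodes closest to $o$ in the metric $D$, with ties broken uniformly at random.

**Lemma 3.** *Consider an infinite connected graph of bounded degree with i.i.d. positive delays. Fix nodes $x_0=v^*,x_1,\dots,x_J=o$. Let $\Sigma$ and $\Delta$ be the sum and the maximum of the numbers $D(x_i,x_{i+1})$, and put*
$$r^*=\frac{(\kappa+1)\Sigma+\kappa\Delta}{\kappa-1}.$$
*There is an infection strategy under which $V_{\rm I}=V_n(o)$ whenever $|B(o,r^*)|<n$.*

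The proof is in Appendix D. Now suppose the network is a Cayley graph and $v^*$ is the identity. Let the source draw $o$ uniformly from a finite set $\Lambda$, independently of the delays. For a label-invariant rule $\mathcal S$ with $K$ suspects, translating by $o^{-1}$ gives
$$\mathbb P\big(v^*\in\mathcal S(V_n(o))\big)=\frac1{|\Lambda|}\sum_{g\in\Lambda}\mathbb P\big(g^{-1}\in\mathcal S(V_n(v^*))\big)\le\frac K{|\Lambda|}.$$
Therefore
$$\mathbb P\big(v^*\in\mathcal S(V_{\rm I})\big)\le K/|\Lambda|+\mathbb P\big(|B(o,r^*)|\ge n\big). \tag{7}$$

### A. Lattices

In (L), the shape theorem of first-passage percolation [18], [19] applies because the delays are positive and have finite mean. It provides a norm $\|\cdot\|$, determined by $F$ and invariant under the lattice symmetries, such that almost surely
$$D(0,x)=\|x\|+o(\|x\|)\quad\text{as }\|x\|\to\infty. \tag{8}$$
For $x\in V_{\rm I}$, define
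$$R_{\rm out}(x)=\max_{z\in V_{\rm I}}\|z-x\|,\qquad R_{\rm in}(x)=\min_{z\in\mathbb Z^k\setminus V_{\rm I}}\|z-x\|.$$
The administrator draws its suspects uniformly from the nodes with $R_{\rm out}\le\kappa'R_{\rm in}$, where $\kappa'$ is slightly larger than $\kappa$. The Brunn–Minkowski inequality bounds the number of these nodes, whatever shape the source gives the infection, and the bound matches (7).

**Theorem 4.** *In (L), let $\phi=\big(\frac{\kappa-1}{\kappa+1}\big)^k$. If $K/n\to x\ge0$, then the value converges to $\min\{1,x/\phi\}$.*

The proof is in Appendix E. For example, in the plane with $\kappa=2$, the administrator must probe asymptotically one ninth of the infected nodes to succeed w.h.p., whatever the law $F$.

### B. Cayley Graphs

**Theorem 5.** *In (C), there is a constant $c>0$, depending only on the degree, $F$ and $\kappa$, such that the value converges to $0$ whenever $K=o(n^c)$.*

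*Proof.* Let $q$ be the degree, and let $V(r)$ be the size of a ball of hop radius $r$. Take $\Lambda$ to be such a ball around $v^*$, and take $J=1$. By the law of large numbers, $D(v^*,o)\le2r\,\mathbb E\xi$ w.h.p. as $r\to\infty$.

Choose $a$ with $q\,\mathbb Ee^{-a\xi}\le e^{-2}$. By a union bound and Markov's inequality, the probability that some self-avoiding path of $j$ edges from $o$ has delay at most $j/a$ is at most $e^{-j}$. Put $M=\lceil 2a\,\mathbb E\xi\,(2\kappa+1)/(\kappa-1)\rceil$. Then w.h.p. $r^*\le Mr/a$ and
$$|B(o,r^*)|\le V(Mr)\le V(r)^M.$$
Let $r$ be the largest integer with $V(r)^M<n$. Then $|\Lambda|\ge V(r+1)/(q+1)\ge n^{1/M}/(q+1)$, and (7) proves the claim with $c=1/M$. ∎

## VII. Conclusion

We have studied the hide and seek game when delays are random, the source has bounded control of the rates, and the administrator may use any label-invariant estimator. On regular trees and uniform attachment trees, we found the exponent of the optimal suspect set and showed that the Jordan center is asymptotically minimax in hop distance. On lattices, we found the limiting value of the game.

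The tree results leave a factor $n^{o(1)}$ undetermined, and for general Cayley graphs we have only a lower bound on the number of suspects. Our infection strategies also use the threshold $n$. It would be of interest to know whether a single strategy achieves the same guarantees for all thresholds.

## Appendix A: Proof of Theorem 1

**Step 1: A uniform bound on subtrees.** Fix $a\in(0,\alpha)$ and let $q=1/m(a)<1$. For $u\ne v^*$, define
$$W_j(u)=q^j\sum_{x\in T_u,\ d(u,x)=j}e^{-aD(u,x)}.$$
We show that, almost surely, there is a finite $C$ such that
$$W_j(u)\le C\,(1+j+D(v^*,u))\quad\text{for all }u\ne v^*,\ j\ge0. \tag{9}$$

The variable $W_1$ has mean one and all exponential moments. It is bounded in (T), and in (U) this follows from Campbell's formula. Hence there is a $c>0$ with $\mathbb Ee^{hW_1}\le e^{h+ch^2}$ for $0\le h\le1$.

To obtain $W_{j+1}$ from $W_j$, each summand is multiplied by an independent copy of $W_1$. Every summand is at most $q^j$, so
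$$\mathbb Ee^{hW_{j+1}}\le\mathbb Ee^{(h+ch^2q^j)W_j},\qquad 0\le h\le 1.$$
Choose $0<h_0\le1/2$ with $4ch_0\le1-q$, and iterate from $h=h_0$ down to $W_0=1$. The coefficient never exceeds $h_0+4ch_0^2/(1-q)\le2h_0$. Thus $\mathbb Ee^{h_0W_j}\le e$ for all $j$.

Since $W_j(u)$ is independent of $D(v^*,u)$,
$$\sum_{u\ne v^*}\sum_{j\ge 0}\mathbb P\big(h_0W_j(u)>j+2\alpha D(v^*,u)\big)\le\sum_{j\ge0}e^{1-j}\sum_{u\ne v^*}\mathbb Ee^{-2\alpha D(v^*,u)}.$$
This is finite because $m(2\alpha)<1$. The Borel–Cantelli lemma gives (9).

**Step 2: Deterministic consequences.** Fix delays for which (3) and (4) hold, and for which (9) holds for $a=\beta$ and for a sequence of values $a\uparrow\alpha$. The error terms below depend on these delays but not on the strategy.

By (1) and (3), we have $\tau=\Theta(N)$ and $\alpha\tau\le N+o(N)$. By (1) and (4), every $u\in V_{\rm I}$ satisfies
$$|u|\le\kappa\tau/\gamma+o(N),\qquad D(v^*,u)\ge\gamma|u|-o(N). \tag{10}$$
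For $u\in V_{\rm I}\setminus\{v^*\}$, $j=O(N)$ and any $y$, summing (9) over levels gives
$$\#\{x\in T_u:d(u,x)\le j,\ D(v^*,x)\le y\}\le O(N^2)\,e^{a(y-D(v^*,u))}m(a)^j. \tag{11}$$
Take $y=\kappa\tau$, let $j$ be the depth bound in (10), and let $a\uparrow\alpha$. Since $m(a)\to1$,
$$\ln|T_u\cap V_{\rm I}|\le\alpha\big(\kappa\tau-D(v^*,u)\big)+o(N). \tag{12}$$

**Step 3: Proof of (a).** Applying (1) and (3) to three children of $v^*$ gives $\ln w(v^*)\ge\alpha\tau-o(N)$. By Lemma 1(a), $v^*$ has at most $2n/w(v^*)$ peers. Hence
$$\ln\psi(v^*)\le N-\alpha\tau+o(N). \tag{13}$$

Any peer $x\ne v^*$ has a branch of size at least $w(v^*)/2$ inside $T_x$. By (12), all peers therefore satisfy $D(v^*,x)\le y$ for some $y=(\kappa-1)\tau+o(N)$.

In the definition of $\psi(v^*)$, the choice $u=v^*$ counts one node. For $u\ne v^*$, the peers counted lie in $T_u$ within $|u|$ hops of $u$. Apply (11) with $a=\beta$ and $j=|u|$. Since $m(\beta)=e^{\beta\gamma}$, their number is at most
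$$O(N^2)\,e^{\beta y}\,e^{-\beta(D(v^*,u)-\gamma|u|)}.$$
By (10),
$$\ln\psi(v^*)\le\beta(\kappa-1)\tau+o(N). \tag{14}$$
Multiply (13) by $\theta$ and (14) by $1-\theta$, and add. The terms in $\tau$ cancel by (2), so $\ln\psi(v^*)\le\theta N+o(N)$. Lemma 1(b) now gives (a).

**Step 4: Proof of (b) and (c).** Let $u$ be a Jordan center with $|u|=r\ge1$, and let $E$ be its largest hop distance to an infected node. One of the first two children of $v^*$ has a subtree that avoids $u$. By (1) and (4), this subtree is infected to depth $\tau/\gamma-o(N)$. Hence $E\ge r+\tau/\gamma-o(N)$.

Since $u$ is a Jordan center, some infected node $z$ is at least $E$ hops from the parent of $u$. We must have $z\in T_u$, as otherwise $d(u,z)>E$. Thus $|z|\ge r-1+E$. Comparing with (10) gives
$$2r\le(\kappa-1)\tau/\gamma+o(N)\le2\rho N+o(N).$$

Finally, a rumor center $u\ne v^*$ has $|T_u\cap V_{\rm I}|\ge n/2$. By (10) and (12),
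$$\gamma|u|\le\kappa\tau-N/\alpha+o(N)\le(\kappa-1)N/\alpha+o(N).$$
This proves (c). ∎

## Appendix B: Proof of Lemma 2

**Step 1: Embedding the frame.** Cut $P$ at its branching nodes into at most $2J$ paths, called segments. The source embeds them outward from $v^*$, working in parallel on different branches. It maintains a connected set $R\ni v^*$ of *searched* nodes.

At $v^*$, and at the image of each branching node, the source designates one child for each outgoing segment. In (T), it adds all children to $R$ and designates the required number of them. In (U), it adds and designates the next children to be born. When a designated child is infected, its segment is continued by *blocks*. A block starting from the current node $x$ is defined as follows, for a large constant $L$.

- In (T), add the next $L$ levels below $x$ to $R$ and run their edges at rate $\kappa$. Continue from the first node infected in the last level. The final block of a segment is shortened to fit.
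- In (U), for a time $L/\kappa$, run $x$ and all its newly born descendants at rate $\kappa$, and add them to $R$. Continue from a deepest node of the block. In the final block, truncate the path at the required length.

All other rates are $1$. In (U), each node of $R$ takes part in the search for a single time interval beginning at its birth. Its children in $R$ are those born during that interval.

In (T), the durations of full blocks are i.i.d., with mean $(\gamma+o(1))L/\kappa$ as $L\to\infty$. This follows from (4) and uniform integrability, since the minimum delay is at most the delay of a fixed path. In (U), the depths gained are i.i.d., with mean at least $(1/\gamma-o(1))L$, by (4) and Fatou's lemma. Fix $L$ large enough. By the law of large numbers, w.h.p. there are $O(h)$ blocks and all of $P$ is embedded by time $(\gamma/\kappa+\delta/3)h$.

In (T), the source then waits until all of $R$ is infected. The wait is at most the largest total delay in a block, where the children added at the start of a segment also count as a block. The maximum of $O(h)$ variables dominated in law by one integrable variable is $o(h)$ in probability. In both models, therefore, the search ends at a time $t_1$ with $t_1\le(\gamma/\kappa+\delta/2)h$ w.h.p.

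**Step 2: Virtual delays.** Call an edge *external* if it does not join two nodes of $R$. In (U), for an external child edge of $x\in R$, we measure delay and progress from the moment $x$ leaves the search.

The search does not use external delays. Given the search, they are i.i.d. with law $F$ in (T). In (U), they form independent unit-rate Poisson processes, by the strong Markov property.

The source privately samples the prescribed virtual delays on $P$. It assigns the other virtual delays as follows.

- In (T), edges of $R$ outside $P$ receive fresh i.i.d. delays of law $F$. External edges keep their delays.
- In (U), suppose $x\in R$ has $c_x$ children in $R\setminus P$. They receive the first $c_x$ points of a fresh unit-rate Poisson process. Let the *offset* $\Gamma_x$ be the last of these points, or $0$ if $c_x=0$. The delay of each external child edge of $x$ is increased by $\Gamma_x$. Other external edges keep their delays.

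In (U), the virtual delays of the child edges outside $P$ again form a unit-rate Poisson process at each node. So in both models, given the search, the result has exactly the law of the virtual tree.

Set all remaining offsets to zero, and let $\eta=\max_{x\in R}(\tilde D(P,x)+\Gamma_x)$. Every block starts at a node of $P$. Hence $\eta$ is at most twice the largest sum of the fresh delays, or fresh Poisson spacings, belonging to one block. Blocks have finite expected size, so these sums are dominated in law by an integrable variable. It follows that $\eta\le\delta h/2$ w.h.p.

**Step 3: Imitation.** Let the *forced* infection be the one that would result if every rate were $1$ after time $t_1$. Start the virtual infection at real time $t_1$. For an external edge leaving a node $x$, let $p^0$ be its progress in the forced infection. Let $\tilde p$ be the positive part of its virtual progress minus $\Gamma_x$. The source gives this edge real progress $\max\{p^0,\tilde p\}$.

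Each of $p^0$ and $\tilde p$ is zero until some starting time and then grows at a rate in $[1,\kappa]$. Their maximum does the same from the earlier starting time. If $x\in R$, then $p^0$ has already started by time $t_1$. If $x\notin R$, induction outward from $R$ shows that the earlier starting time is the real infection time of $x$. The rates are therefore admissible, and in (U) they are common to the external child edges of each node.

The real progress dominates both $p^0$ and $\tilde p$. Thus the source learns each external delay no later than either auxiliary infection needs it, and the strategy is nonanticipating.

At real time $t_1+t$, the infected set is the union of $\tilde S(t)$ and the forced infection. The latter lies in $\{z:\tilde D(P,z)\le\eta+t_1+t\}$, and $\eta+t_1\le(\gamma/\kappa+\delta)h$ w.h.p. Under (5), the real infected set therefore equals $\tilde S(t)$ for all $t\ge t_*$. If also $|\tilde S(t_*)|<n$, the two infections have the same first $n$ nodes when ties are broken in the same way. ∎

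## Appendix C: Proof of Theorem 2

For $u\ne v^*$, let $U(t)=\mathbb E|T_u\cap B(u,t)|$. For every $a>\alpha$ we have $U(t)\le e^{at}\sum_{j\ge0} m(a)^j$. Hence
$$U(t)\le e^{\alpha t+o(t)}. \tag{15}$$
Below, $C$ denotes a constant that depends only on the network.

**Proof of (a).** Use Strategy 1, with $\ell$ the largest integer such that
$$(\alpha+\beta(\kappa-1))s\le(1-\delta)N.$$
Root the virtual tree at $o$, and define
$$H=\{x:d(o,x)\le\ell,\ \tilde D(o,x)\le y\},\qquad \mathcal E=\{|\tilde D(o,v^*)-\mu\ell|\le\delta\ell\}.$$
The event $\mathcal E$ holds w.h.p. and implies $P\subseteq H$.

*Step 1: Condition (5) holds on $\mathcal E$.* Let $t\ge t_*$, and let $z$ be a descendant of $x\in H$ with $\tilde D(x,z)\le s+t-t_*$. There are two cases.

If the path from $x$ to $z$ contains a node $x'\in H$ of depth $\ell$, then by time $t_*$ the infection has advanced by $s$ below $x'$, and $\tilde D(x',z)\le\tilde D(x,z)$. Otherwise the path from $o$ to $z$ runs at rate $\kappa$ until $t_*$, which gives an advance of $y+s$, and $\tilde D(o,z)\le y+\tilde D(x,z)$.

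In both cases $z\in\tilde S(t)$. Every node descends from the node at which it attaches to $P$, so (6) gives (5).

*Step 2: W.h.p., $|\tilde S(t_*)|<n$.* Consider the tree attached to a given node of $P$. The expected number of its nodes at level $i$ and within delay $y$ is at most $e^{\beta y}m(\beta)^i$. Since $m(\beta)=e^{\beta\gamma}>1$,
$$\mathbb E|H|\le(\ell+1)^2e^{\beta(y+\gamma\ell)}\le(\ell+1)^2e^{\beta(\kappa-1)s}.$$

Condition on $H$ and its internal delays, on the event $\mathcal E$. Assign each node of $\tilde S(t_*)\setminus H$ to its last ancestor $x\in H$.

In (T), a node assigned to $x$ lies within delay $s$ below one of at most $b+1$ children of $x$ outside $H$. The subtrees of these children are unaffected by the conditioning. In (U), the edges leaving $H$ at $x$ correspond to the Poisson points beyond $y-\tilde D(o,x)$, or to all the points if $x$ has depth $\ell$. These points form a fresh Poisson process, through which the infection advances by $s$.

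In either case the expected number of nodes assigned to $x$ is at most $CU(s)$. By (15),
$$\mathbb E\big[|\tilde S(t_*)|\mathbf 1_{\mathcal E}\big]\le e^{(\alpha+\beta(\kappa-1))s+o(N)}\le n^{1-\delta+o(1)}.$$
Markov's inequality completes this step. By Lemma 2, w.h.p. the administrator sees the virtual snapshot.

*Step 3: Bounding the payoff.* Let $T$ be an ordinary weighted tree of type (T) or (U) rooted at $o$, and let $\tilde T$ be the virtual tree. For every nonnegative isomorphism-invariant function $f$ of a rooted weighted tree with a marked node,
$$m(\beta)^\ell\,\mathbb Ef(\tilde T,v^*)\le\mathbb E\sum_{x:\,d(o,x)=\ell}e^{-\beta D(o,x)}f(T,x). \tag{16}$$
In (T), the sum has $(b+1)b^{\ell-1}\ge b^\ell$ terms. By the choice of the delays on $P$, each term has expectation $(m(\beta)/b)^\ell\,\mathbb Ef(\tilde T,v^*)$. In (U), applying the Mecke formula [21] at each of the $\ell$ levels gives (16) with equality.

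Steps 3 and 4 of Strategy 1 do not refer to the marked leaf, so they can be run on $T$. Let $f(T,x)$ be the indicator of $D(o,x)\ge(\mu-\delta)\ell$, multiplied by the conditional probability that $x$ is a suspect for the resulting snapshot. The right side of (16) is then at most $Ke^{-\beta(\mu-\delta)\ell}$. Hence the payoff is at most
$$Ke^{-\beta(\mu+\gamma-\delta)\ell}+o(1).$$
By the choice of $\ell$,
$$\frac{\beta(\mu+\gamma-\delta)\ell}{N}\longrightarrow\theta\,(1-\delta)\,\frac{\mu+\gamma-\delta}{\mu+\gamma+(1+\kappa)\delta}.$$
The limit exceeds $\theta-\varepsilon$ when $\delta$ is small, which proves (a).

**Proof of (b).** Take a ball of radius $r$ in the 3-regular tree, with $J=3\cdot2^{r-1}\ge1/\varepsilon$ leaves. Attach a path of $\ell$ edges to each leaf, and mark one of the $J$ tips. This frame has height $h=2\ell+2r$. Give all its edges delay zero, and put
$$s=\frac{(\gamma+\kappa\delta)h}{\kappa-1},\qquad t_*=s/\kappa.$$
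Run the virtual infection from the center, at rate $\kappa$ until $t_*$ and at rate $1$ afterwards. For $t\ge t_*$ we have $\tilde S(t)=\{z:\tilde D(P,z)\le s+t-t_*\}$, so (5) holds.

Choose $\ell$ largest with $\alpha s\le(1-\delta)N$. Then $\mathbb E|\tilde S(t_*)|\le C|P|U(s)=o(n)$, and Lemma 2 applies.

The law of the virtual infection is invariant under the automorphisms of $P$, which act transitively on the tips. The tips are more than $2\ell$ hops apart, so any estimate is within $\ell$ hops of at most one of them. Therefore
$$\mathbb P\big(d(\hat v,v^*)\le\ell\big)\le1/J+o(1).$$
Finally, $\ell/N\to(1-\delta)(\kappa-1)/(2\alpha(\gamma+\kappa\delta))$, which exceeds $\rho-\varepsilon$ for small $\delta$.

**Proof of (c).** Let the frame be a path of $\ell$ edges from $v^*$ to $o$. Give the edge at $o$ delay $\delta\ell$, and the other edges delay zero. Put $s=(\gamma+2\kappa\delta)\ell/(\kappa-1)$ and $t_*=s/\kappa$, with $\ell$ largest such that $\alpha s\le(1-\delta)N$. Run the virtual infection from $o$, at rate $\kappa$ until $t_*$ and at rate $1$ afterwards.

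Since $s-t_*-\delta\ell=(\gamma/\kappa+\delta)\ell$, condition (5) holds. Also $\mathbb E|\tilde S(t_*)|=o(n)$ as before. So w.h.p. $V_{\rm I}$ consists of the $n$ nodes closest to $o$ in the metric $\tilde D$.

Consider the ball of radius $N/\alpha+\delta\ell/2$ around $o$. By (3), w.h.p. it contains more than $n$ nodes of the tree attached at $o$, so it contains $V_{\rm I}$. The expected number of its other nodes is at most $C\ell\,U(N/\alpha-\delta\ell/2)=o(n)$.

Thus w.h.p. more than half of $V_{\rm I}$ lies in the tree attached at $o$, and so does every rumor center. Each rumor center is then at least $\ell$ hops from $v^*$. The limit of $\ell/N$ tends to $2\rho$ as $\delta\to0$. ∎

## Appendix D: Proof of Lemma 3

Balls in the metric $D$ are almost surely finite, by the path-counting bound in the proof of Theorem 5. In particular, shortest paths exist.

Put $t_0=0$ and $t_{i+1}=t_i+D(x_i,x_{i+1})/\kappa$. From time $t_i$ on, grow a ball $B(x_i,r_i(t))$ with $r_i(t_i)=0$. For $i<J$, its radius grows at rate $\kappa$ until $t_{i+1}$, when it reaches $x_{i+1}$, and at rate $1$ afterwards. The last radius always grows at rate $\kappa$, so $r_J(t)=\kappa t-\Sigma$. Give every edge at a node $x$ the progress
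$$p_x(t)=\max_{i:\,t_i\le t}\big(r_i(t)-D(x_i,x)\big)^+.$$
This is zero until $x$ enters the union of the balls, and it then grows at a rate in $[1,\kappa]$.

We check that the infected set is this union. If $x$ transmits to $z$ at time $t$, then $r_i(t)\ge D(x_i,x)+\xi_{xz}$ for some $i$, so $z$ is in the union. Conversely, suppose $z\ne v^*$ first enters the union at time $t$, and let $i$ be the least index of a ball containing it then. We have $z\ne x_i$, because for $i\ge1$ the node $x_i$ lies in ball $i-1$ from time $t_i$. The predecessor of $z$ on a shortest path from $x_i$ therefore transmits to $z$ at time $t$.

Each ball is determined by the edges that have already transmitted, so the strategy is nonanticipating.

For $i<J$ we have $r_i(t)\le\Delta+t$ and $D(o,x_i)\le\Sigma$. Ball $i$ is therefore contained in ball $J$ whenever $\Sigma+\Delta+t\le\kappa t-\Sigma$, that is, for $t\ge(2\Sigma+\Delta)/(\kappa-1)$. From that time on, the infected set is $B(o,r_J(t))$. At that time, $r_J=r^*$. The lemma follows. ∎

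## Appendix E: Proof of Theorem 4

Take $v^*=0$.

**Step 1: The administrator's guarantee.** Fix $\kappa'>\kappa$, and let
$$A=\{u\in V_{\rm I}:R_{\rm out}(u)\le\kappa'R_{\rm in}(u)\}.$$
By (1) and (8), almost surely $\tau\to\infty$, $R_{\rm out}(0)\le(\kappa+o(1))\tau$ and $R_{\rm in}(0)\ge(1-o(1))\tau$. So $0\in A$ w.h.p., uniformly over strategies. We now bound $|A|$ for an arbitrary set $V_{\rm I}$ of $n$ lattice points.

Let $Q=[-\frac12,\frac12]^k$ and $c=\max_{z\in Q}\|z\|$. Since $|V_{\rm I}|=n$, every $u\in A$ has $R_{\rm in}(u)\ge R_{\rm out}(u)/\kappa'=\Omega(n^{1/k})$.

Take distinct $u,z\in A$. Extend the segment from $u$ to $z$ beyond $z$ by the length $R_{\rm in}(z)-2c$, and round its endpoint to the lattice. The rounded point is at distance less than $R_{\rm in}(z)$ from $z$, so it is infected. Hence
$$\|z-u\|+R_{\rm in}(z)-3c\le R_{\rm out}(u)\le\kappa'R_{\rm in}(u).$$
Naming the two nodes so that $R_{\rm in}(u)\le R_{\rm in}(z)$, we obtain the symmetric inequality
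$$\|z-u\|\le(\kappa'-1)\min\{R_{\rm in}(u),R_{\rm in}(z)\}+3c. \tag{17}$$

Fix $0<a<1/(\kappa'-1)$, and let $\bar A=A+Q$. For $u,z\in A$, $\bar u\in u+Q$ and $\bar z\in z+Q$, inequality (17) gives
$$\|(1+a)\bar u-a\bar z-u\|\le a(\kappa'-1)R_{\rm in}(u)+(1+5a)c<R_{\rm in}(u)-c$$
for large $n$. Rounding $(1+a)\bar u-a\bar z$ to the lattice therefore gives an infected node. In other words,
$$(1+a)\bar A+(-a)\bar A\subseteq V_{\rm I}+Q.$$

The Brunn–Minkowski inequality [20] states that $\mathrm{vol}(X+Y)^{1/k}\ge\mathrm{vol}(X)^{1/k}+\mathrm{vol}(Y)^{1/k}$ for nonempty compact sets $X,Y\subset\mathbb R^k$. It yields $(1+2a)^k|A|\le n$. Letting $a\uparrow1/(\kappa'-1)$, we get
$$|A|\le\Big(\Big(\frac{\kappa'-1}{\kappa'+1}\Big)^k+o(1)\Big)n.$$
The administrator selects $\min\{K,|A|\}$ nodes of $A$ uniformly at random. Letting $\kappa'\downarrow\kappa$ shows that the max-min payoff has lower limit at least $\min\{1,x/\phi\}$.

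**Step 2: The source's guarantee.** Let $\omega$ be the volume of the unit ball of $\|\cdot\|$. Fix $\delta>0$ and an integer $J>2/\delta$, and define $r$ by
$$\omega\Big((1+3\delta)\,\frac{\kappa+1}{\kappa-1}\,r\Big)^k=n.$$
Draw $o$ uniformly from $\Lambda=\{z\in\mathbb Z^k:\|z\|\le r\}$. Let $x_i$ be $io/J$ rounded to the lattice.

By (8) and translation invariance, w.h.p. $\Sigma\le(1+\delta)r$ and $\Delta\le\delta r$. Then
$$r^*\le(1+2\delta)\,\frac{\kappa+1}{\kappa-1}\,r.$$
Also by (8), $|B(o,t)|/(\omega t^k)\to1$ in probability as $t\to\infty$. So $|B(o,r^*)|<n$ w.h.p.

Since $|\Lambda|=(1+o(1))\,\phi n/(1+3\delta)^k$, inequality (7) bounds the payoff of every label-invariant rule by $(1+3\delta)^kx/\phi+o(1)$. Letting $\delta\to0$ shows that the min-max payoff has upper limit at most $\min\{1,x/\phi\}$. ∎

## References

[1] W. Luo, W. P. Tay, and M. Leng, "Infection spreading and source identification: A hide and seek game," arXiv:1504.04796, 2015.

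[2] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[3] D. Shah and T. Zaman, "Finding rumor sources on random trees," *Oper. Res.*, vol. 64, 2016.

[4] K. Zhu and L. Ying, "Information source detection in the SIR model: A sample-path-based approach," *IEEE/ACM Trans. Netw.*, vol. 24, 2016.

[5] S. Bubeck, L. Devroye, and G. Lugosi, "Finding Adam in random growing trees," *Random Struct. Algorithms*, vol. 50, no. 2, 2017.

[6] J. Khim and P.-L. Loh, "Confidence sets for the source of a diffusion in regular trees," arXiv:1510.05461, 2015.

[7] L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin, and S. Têtu, "Optimal root recovery for uniform attachment trees and $d$-regular growing trees," arXiv:2411.18614, 2024.

[8] G. Fanti, P. Kairouz, S. Oh, and P. Viswanath, "Spy vs. spy: Rumor source obfuscation," arXiv:1412.8439, 2014.

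[9] G. Fanti, P. Kairouz, S. Oh, K. Ramchandran, and P. Viswanath, "Hiding the rumor source," arXiv:1509.02849, 2015.

[10] M. Z. Rácz and J. Richey, "Rumor source detection with multiple observations under adaptive diffusions," arXiv:2006.11211, 2020.

[11] M. Waniek, M. Cebrian, P. Holme, and T. Rahwan, "Social diffusion sources can escape detection," arXiv:2102.10539, 2021.

[12] L. Devroye, G. Lugosi, and N. Maitra, "Finding Adam in noisy trees," arXiv:2607.18201, 2026.

[13] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, vol. 33, 1986.

[14] D. Aldous, "Greedy search on the binary tree with random edge-weights," *Combin. Probab. Comput.*, vol. 1, 1992.

[15] R. Lyons, "A simple path to Biggins' martingale convergence for branching random walk," in *Classical and Modern Branching Processes*. Springer, 1997.

[16] J. F. C. Kingman, "The first birth problem for an age-dependent branching process," *Ann. Probab.*, vol. 3, 1975.

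[17] J. D. Biggins, "The growth and spread of the general branching random walk," *Ann. Appl. Probab.*, vol. 5, 1995.

[18] J. T. Cox and R. Durrett, "Some limit theorems for percolation processes with necessary and sufficient conditions," *Ann. Probab.*, vol. 9, 1981.

[19] A. Auffinger, M. Damron, and J. Hanson, *50 Years of First-Passage Percolation*. American Mathematical Society, 2017.

[20] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, vol. 39, 2002.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
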